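# Sharp logarithmic bounds for 3D shearlet approximation of mixtures of solids with integrable curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Labate proved that 3D shearlets approximate functions with a jump across a $C^2$ surface with squared $N$-term error $O(N^{-1}(\log N)^2)$. We identify a larger class on which this estimate still holds and cannot be improved. The pointwise bound on the curvature of the surface is replaced by a bound on its area and total absolute curvature, and convex combinations are allowed. On this class the worst-case squared error has exact order $N^{-1}(\log N)^2$. Without convex combinations, it lies between constant multiples of $N^{-1}\log N$ and $N^{-1}(\log N)^2$. We use a smooth band-limited Parseval frame of shearlets whose angular window is constant near its centre. The lower bounds hold for arbitrary linear combinations of $N$ elements of this frame. The upper bound comes from an endpoint weak-type inequality, proved by time-frequency methods.

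**Key words.** Lower bounds, nonlinear approximation, shearlets, sparsity, total curvature.

**AMS subject classifications.** 42C15, 42C40, 41A25

## 1. Introduction

Much of the information in volumetric data lies on the surfaces that separate one material from another. Isotropic wavelets need many terms to describe such surfaces, whereas curvelets and shearlets have thin elements that can align with them. Following the planar theorem of Candès and Donoho [1], Guo and Labate [8] considered functions $f$ on $\mathbb R^3$ that are $C^2$ apart from a jump across a $C^2$ surface. For the partial sum $f_N^S$ over the $N$ largest shearlet coefficients, they obtained

$$\|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2. \tag{1.1}$$

Kutyniok, Lemvig and Lim [9] reached the same rate for compactly supported shearlets and piecewise $C^2$ surfaces. Flinth and Schäfer [6] transferred it, with a small loss, to other systems. The benchmark in these papers is $N^{-1}$, derived from Donoho's hypercube argument [4], which does not detect logarithms. The lower bounds of Schäfer [11] for planar curvelets likewise concern the power of $N$.

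We ask how far the hypothesis of (1.1) can be relaxed, and when its logarithm becomes necessary. We measure a solid $B$ by

$$\mathcal K(B)=\int_{\partial B}(1+|\mathrm{II}|)\,d\sigma,$$

where $\mathrm{II}$ is the second fundamental form. We also admit mixtures, that is, convex combinations of functions whose solids obey a common bound on $\mathcal K$. For the frame of Section 2 we prove three statements.

* Estimate (1.1) holds uniformly for all such mixtures, whatever the topology of the solids.
* For each large $N$, some mixture has squared distance at least $cN^{-1}(\log N)^2$ from every linear combination of $N$ shearlets.
* For single solids, the corresponding lower bound $cN^{-1}\log N$ holds.

Mixtures are a borderline case in dimension three. The benchmark $N^{-1}$ corresponds to coefficients in weak $\ell^1$, a space in which convex hulls of bounded sets can be unbounded. Both outcomes are known at this exponent. Gao [7] showed that convex hulls can lose a logarithm in metric entropy. Cohen, DeVore, Petrushev and Xu [3] showed that the Haar coefficients of functions in $BV(\mathbb R^2)$ stay in weak $\ell^1$. Our class loses nothing within one scale and a full logarithm across scales. Convex relaxations of curvature energies also appear as planar image models in the work of Chambolle and Pock [2].

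Three ideas are borrowed. The mixture is built on the point-line grid of Elekes [5]. Arbitrary coefficients are handled by the classical fact, due to Kronecker, that exponential sums have Hankel operators of finite rank. The selection of tiles and the Bessel inequality in the upper bound follow the Lacey–Thiele proof of Carleson's theorem [10]. The additional step that reaches the endpoint is Lemma 4.5.

**Remark.** Our lower bounds concern suprema over a class, and the examples depend on $N$. Their pointwise curvature is not uniformly bounded, so they do not show that a logarithm is needed on the smaller class of [8].

**1.1. Outline.** Section 2 fixes the frame, and Section 3 states the results. Section 4 contains the examples and the proof of the weak-type inequality. Section 5 discusses the range of the hypotheses.

## 2. The shearlet representation

Write $x=(t,y)$ with $y=(y_2,y_3)$, and $\xi=(\xi_1,\xi')$ with $\xi'=(\xi_2,\xi_3)$. We use the coronae of [8, Sec. 2] and normalize the angular windows as in [8, Sec. 5.2], a device from [12].

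Let $\widehat\Phi,W\ge0$ be smooth and even, supported in $\{|\xi|_\infty\le\frac18\}$ and $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$ respectively, with $\widehat\Phi^2+\sum_{j\ge0}W^2(4^{-j}\cdot)=1$. Then $W=1$ where $\frac18\le|\xi|_\infty\le\frac14$. Let $v\ge0$ be smooth and supported in $[-\frac34,\frac34]$, with $\sum_{m\in\mathbb Z}v^2(\cdot-m)=1$. Thus

$$v=1\quad\text{on }[-\tfrac14,\tfrac14]. \tag{2.1}$$

This choice is permitted in [8]. Property (2.1) is needed only for the lower bounds.

For $j\ge0$ and $\ell\in\mathbb Z^2$ with $|\ell|_\infty\le2^j$, put
$$V_{j,\ell,1}(\xi)=v(2^j\xi_2/\xi_1-\ell_1)\,v(2^j\xi_3/\xi_1-\ell_2).$$
Define $V_{j,\ell,d}$ for $d=2,3$ by permuting coordinates, and set

$$\Gamma_{j,\ell,d}=W(4^{-j}\cdot)\,V_{j,\ell,d}\Big(\sum_{\ell',d'}V_{j,\ell',d'}^2\Big)^{-1/2}.$$

Throughout, $\lambda=4^j$ and $H=2^{-j}$. In the coordinates $\xi=\Xi_{j,\ell}\zeta:=(\lambda\zeta_1,2^j(\zeta'+\zeta_1\ell))$, the window $\Gamma_{j,\ell,1}$ is supported in

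$$Z=\{\tfrac1{32}\le|\zeta_1|\le\tfrac12,\ |\zeta'|_\infty\le|\zeta_1|\},$$

and each of its derivatives is bounded uniformly in $j,\ell$. Define

$$\hat\psi_{j,\ell,k,1}(\xi)=\lambda^{-1}\Gamma_{j,\ell,1}(\xi)\,e^{-2\pi i k\cdot\zeta},\qquad k\in\mathbb Z^3,$$

and similarly for $d=2,3$. We have $Z\subset[-\frac12,\frac12]^3$ and $\widehat\Phi^2+\sum\Gamma_{j,\ell,d}^2=1$. Hence these functions, with the translates $\Phi(\cdot-k)$, form a real Parseval frame $\{\psi_\mu\}$. Away from the faces of the three frequency pyramids, they are the interior shearlets of [8].

**2.1. Molecules.** A *molecule* of scale $j$, with plane $P_0$ and centre $y_0$, is a function

$$\Psi(t,y)=\check U\big(\lambda(t-P_0(y)),\,(y-y_0)/H\big).$$

Here $P_0$ is an affine function on $\mathbb R^2$, and $U$ is smooth and supported in $Z$, with $\|U\|_{C^{20}}\le C$. The functions $\lambda^{-1}\partial_t\Psi$ and $\lambda\partial_t^{-1}\Psi$ are again molecules, and

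$$|\Psi(t,y)|\le C\big(1+\lambda|t-P_0(y)|+|y-y_0|/H\big)^{-20}. \tag{2.2}$$

For $\mu=(j,\ell,k,1)$, the function $\lambda^{-1}\psi_\mu$ is a molecule with plane $P_\mu(y)=k_1/\lambda-H\ell\cdot y$ and centre $y_\mu=Hk'$. For an affine function $P$, write

$$\|P\|_{\bar y,h}=\lambda\big(|P(\bar y)|+h|\nabla P|\big).$$

**Lemma 2.1.** *Let $0<h\le H$, and let $\varphi$ be supported in $\{|u|\le3\}\subset\mathbb R^2$. Then*

$$\Big|\int\varphi(u)\,\Psi\big(P(\bar y+hu),\bar y+hu\big)\,du\Big|\le \frac{C\|\varphi\|_{C^{20}}\|U\|_{C^{20}}}{\big(1+\|P-P_0\|_{\bar y,h}+|\bar y-y_0|/H\big)^{20}}.$$

*Proof.* Normalize $\varphi$ and $U$. The integral is $\int\varphi(u)\check U(\alpha+\beta\cdot u,\gamma+hu/H)\,du$, where
$$\alpha=\lambda(P-P_0)(\bar y),\qquad\beta=\lambda h\nabla(P-P_0),\qquad\gamma=(\bar y-y_0)/H.$$
By the decay of $\check U$, it is $O((1+|\gamma|)^{-20})$, and also $O((1+|\alpha|)^{-20})$ if $|\alpha|\ge6|\beta|$. By Fourier inversion, it is at most $\int|U(\zeta)\hat\varphi(-\zeta_1\beta-h\zeta'/H)|\,d\zeta$. This is $O((1+|\beta|)^{-20})$, since $|\zeta_1|\ge\frac1{32}$. Take the best of these bounds. □

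For fixed $j$ and $d=1$, summation over $k_1$, $k'$ and $\ell$ in turn gives

$$\sum_\mu\big(1+\|P-P_\mu\|_{\bar y,h}+|\bar y-y_\mu|/H\big)^{-10}\le\frac{C}{\lambda h^2},\qquad h\le H. \tag{2.3}$$

Since $\ell$ takes $O(\lambda)$ values, any molecules $\Psi_\mu$ with planes $P_\mu$ and centres $y_\mu$ satisfy

$$\sum_\mu|\Psi_\mu(x)|\le C\lambda. \tag{2.4}$$

**2.2. Significance.** The following heuristic motivates the main example and is not used in the proofs. A shallow bump of width $h$ and height $a$ adds about $a$ to the total curvature of a flat face. Over a long range of frequencies $\lambda$, it creates about $(\lambda h^2)^{-1}$ coefficients of size $\lambda ah^2$. These sizes grow geometrically, so a given threshold singles out one scale.

Now average the bump over a pencil of planes through its centre. Each shearlet responds to a fraction $(\lambda h)^{-1}$ of the slopes. The coefficients then have size $ah$ at every scale in the range, and logarithmically many scales contribute at the same threshold.

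## 3. Main results

A *solid* is an open set $B\subset[0,1]^3$ with $C^2$ boundary, not necessarily connected. For $A>0$, let $\mathcal F(A)$ consist of the real functions

$$f=f_0+f_1\chi_B,\qquad f_0,f_1\in C_c^2([0,1]^3),\quad\|f_0\|_{C^2},\|f_1\|_{C^2}\le1,\quad\mathcal K(B)\le A.$$

Let $\mathcal G(A)$ be the closed convex hull of $\mathcal F(A)$ in $L^2$. The class of [8], with a bounded number of boundary patches, lies in $\mathcal F(A)$ for a suitable $A$.

Let $|s(f)|_{(N)}$ be the $N$-th largest of the numbers $|\langle f,\psi_\mu\rangle|$. Put

$$e_N(f)=\inf\Big\{\Big\|f-\sum_{\mu\in\Lambda}c_\mu\psi_\mu\Big\|_2:\ \#\Lambda\le N,\ c_\mu\in\mathbb C\Big\}.$$

Neither the coefficients nor the depth of the search is restricted.

**Theorem 3.1.** *For the frame of Section 2 and every $A>0$, there is $c>0$ such that, for all large $N$,*

$$\sup_{f\in\mathcal G(A)}e_N(f)^2\ge c\,N^{-1}(\log N)^2, \tag{3.1}$$

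$$\sup_{f\in\mathcal F(A)}e_N(f)^2\ge c\,N^{-1}\log N. \tag{3.2}$$

**Theorem 3.2.** *For the same frame and every $A>0$, as $N\to\infty$,*

$$\sup_{f\in\mathcal G(A)}|s(f)|_{(N)}\asymp\frac{\log N}{N},\qquad \sup_{f\in\mathcal G(A)}\|f-f_N^S\|_2^2\asymp\sup_{f\in\mathcal G(A)}e_N(f)^2\asymp\frac{(\log N)^2}{N}.$$

*Here $\asymp$ denotes two-sided bounds with constants depending on $A$ and the frame.*

**3.1. Arguments and constructions.** The upper bounds reduce to an estimate at one scale.

**Theorem 3.3.** *Let $f=\sum_ig_i\chi_{B_i}$ be a finite sum, with solids $B_i$ and real $g_i\in C^2(\mathbb R^3)$. Put $K=\sum_i\|g_i\|_{C^2}\mathcal K(B_i)$. For every $j\ge0$ and $\epsilon>0$,*

$$\#\{\mu\text{ of scale }j:\ |\langle f,\psi_\mu\rangle|>\epsilon\}\le CK/\epsilon,$$

*where $C$ depends only on the frame.*

The case of one solid does not imply the general case, because weak $\ell^1$ has no triangle inequality that is uniform in the number of summands. Such an inequality is invoked in the proof of [8, Cor. 3.5]. We use no estimates from [8].

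*Proof of Theorem 3.2.* A finite convex combination of elements of $\mathcal F(A)$ is the sum of a function $f_0$ and a function as in Theorem 3.3 with $K\le A$. Two integrations by parts and (2.4) bound the $\ell^1$ norm of the coefficients of $f_0$ at each scale by a constant. The coarse coefficients of $f$ also have bounded $\ell^1$ norm. At scale $j$ we have $|\langle f,\psi_\mu\rangle|\le2\|\psi_\mu\|_1\le C4^{-j}$. Hence

$$\#\{\mu:|\langle f,\psi_\mu\rangle|>\epsilon\}\le C\epsilon^{-1}\log(2+\epsilon^{-1}).$$

This inequality survives $L^2$ limits, so $|s(f)|_{(N)}\le CN^{-1}\log N$ on $\mathcal G(A)$. Since the frame is Parseval,

$$e_N(f)^2\le\|f-f_N^S\|_2^2\le\sum_{m>N}|s(f)|_{(m)}^2\le CN^{-1}(\log N)^2.$$

With (3.1), this proves both statements about errors. For a large fixed $R$, the terms with $m>RN$ contribute at most half of the right side of (3.1). Therefore $RN\sup_f|s(f)|^2_{(N)}\ge\frac c2N^{-1}(\log N)^2$, which is the remaining bound. □

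## 4. Proofs of the main theorems

### 4.1. A rank estimate

In Sections 4.1–4.3, $M$ is a large integer and $h$ is $M^{-4}$ or $M^{-8}$. Set

$$J=\{j:\ M^{1/8}\le4^jh\le M^{1/4}\},\qquad L=\#J\asymp\log M.$$

For $j\in J$ we have $h\le H\le h^{1/2}$, and hence $H\le(\lambda h)^{-1}$. Put

$$\Omega_j=\{\tfrac5{32}\lambda\le\xi_1\le\tfrac7{32}\lambda,\ \ \tfrac12\le h\xi_2\le\tfrac32,\ \ |\xi_3|\le\tfrac1{32}\lambda\}.$$

Call a molecule *transversal* if its scale is in $J$, $\|U\|_{C^{20}}\le1$, $|\nabla P_0|\le1$ and $|\partial_{y_2}P_0|\ge(\lambda h)^{-1}$.

**Proposition 4.1.** *Suppose that $f\in L^2$ and that $\lambda|\langle f,\Psi\rangle|\le\epsilon$ for every transversal molecule. Then there is $\omega\in[0,h^{1/2}]^2$ such that every translate $\tilde f$ of $f(t+\omega\cdot y,y)$ satisfies*

$$e_N(\tilde f)^2\ge c\sum_{j\in J}\int_{\Omega_j}|\hat f|^2-CN\epsilon^2\qquad\text{for all }N.$$

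*Proof.* Let $Z'=[\frac5{32},\frac7{32}]\times[-\frac1{96},\frac1{96}]^2$ and $Z^0=[-\frac1{96},\frac1{96}]^3$. The shear moves the frequency $\xi$ to $(\xi_1,\xi'+\xi_1\omega)$. For $\xi\in\Omega_j$, this point lies in $\bigcup_\ell\Xi_{j,\ell}Z'$ whenever $2^j(\xi'/\xi_1+\omega)$ is within $\frac1{21}$ of $\mathbb Z^2$ in the maximum norm. For $\omega$ uniform in $[0,2^{-\min J}]^2$, that event has probability $(2/21)^2$. So we can fix $\omega$ with

$$\sum_{(j,\ell)\in\mathcal W}\int_{\Xi_{j,\ell}Z'}|\hat{\tilde f}|^2\ge c\sum_{j\in J}\int_{\Omega_j}|\hat f|^2, \tag{4.1}$$

where $\mathcal W$ consists of the pairs with $j\in J$ for which $\Xi_{j,\ell}Z'$ meets the sheared copy of $\Omega_j$.

Fix $(j,\ell)\in\mathcal W$. Then $|H\ell-\omega-\xi'/\xi_1|_\infty\le H$ for some $\xi\in\Omega_j$. For large $M$, this gives $|H\ell|_\infty\le\frac14$. It also shows that undoing the shear turns each translate of $\lambda^{-1}\psi_{j,\ell,0,1}$ into a bounded multiple of a transversal molecule. Hence

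$$\|(\Gamma_{j,\ell,1}\hat{\tilde f}\,)^\vee\|_\infty\le C\lambda\epsilon. \tag{4.2}$$

By (2.1), $\Gamma_{j,\ell,1}=1$ on $\mathcal C=\Xi_{j,\ell}(Z'+2Z^0)$. All other windows therefore vanish there. In particular, the sets $\mathcal C$ of different pairs are disjoint.

Write $\Omega'=\Xi_{j,\ell}Z'$ and $\Omega^0=\Xi_{j,\ell}Z^0$. For $u\in L^2$, let $\mathcal H_u:L^2(\Omega^0)\to L^2(\Omega'+\Omega^0)$ have kernel $\hat u(\xi-\tilde\xi)$. Its Hilbert–Schmidt norm satisfies

$$|\Omega^0|\int_{\Omega'}|\hat u|^2\le\|\mathcal H_u\|_{HS}^2\le|\Omega^0|\int_{\mathcal C}|\hat u|^2.$$

Let $g$ be a combination of $N$ shearlets, of which $N_{j,\ell}$ have window $\Gamma_{j,\ell,1}$. On $\mathcal C$, the function $\hat g$ is a sum of $N_{j,\ell}$ exponentials, so $\operatorname{rank}\mathcal H_g\le N_{j,\ell}$. By (4.2) and Plancherel's theorem, $\|\mathcal H_{\tilde f}\|\le C\lambda\epsilon$. Projecting onto the orthogonal complement of the range of $\mathcal H_g$ gives

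$$\|\mathcal H_{\tilde f}-\mathcal H_g\|_{HS}^2\ge\|\mathcal H_{\tilde f}\|_{HS}^2-CN_{j,\ell}\lambda^2\epsilon^2.$$

Divide by $|\Omega^0|=48^{-3}\lambda^2$, sum over $\mathcal W$ and use (4.1). □

For both examples, fix a smooth $\phi\ge0$ supported in $\{|u|\le\frac1{10}\}\subset\mathbb R^2$, with $\phi(0)>0$. On a graph $t=E(y)$ we have $|\mathrm{II}|\,d\sigma\le|D^2E|\,dy$. Thus a bump $a\phi(y/h)$ on a horizontal face adds at most $C|a|$ to $\mathcal K$. A shear with bounded parameters changes $\mathcal K$ by a bounded factor.

Our solids will lie within $Cr$ of the origin and have $\mathcal K\le Cr$, with $C$ absolute. Fix $r=r(A)>0$ so small that, after the shear of Proposition 4.1 and a translation, they lie in $[\frac14,\frac34]^3$ and have $\mathcal K\le A$. Take $f_0=0$, and let $f_1$ equal a constant $c_1>0$ on that cube. Other constants in the examples may depend on $r$.

### 4.2. The mixture: proof of (3.1)

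Let $h=M^{-4}$, $a=M^{-5}$ and

$$S=(M^{-2}\mathbb Z\times h\mathbb Z\times M^{-1}\mathbb Z)\cap[0,r)^3,\qquad\#S\asymp M^3/h.$$

Consider the $n_0\asymp M^3$ planes

$$t=nM^{-2}+qy_3/M,\qquad n,q\in\mathbb Z,\quad|n|\le2rM^2,\quad|q|\le M.$$

For each $q$, every point of $S$ lies on exactly one of them. Each plane contains at most $4r^2M/h$ points of $S$.

Fix a smooth bounded convex set $B_*\subset\{t<0\}$ whose boundary contains $\{0\}\times[-2,2]^2$. For each plane $\Pi$, shear and translate $rB_*$ in the $t$ direction so that this face lies in $\Pi$. Call the result $B^0_\Pi$. Obtain $B^1_\Pi$ by adding the bumps $s+R_q$, for $s\in S\cap\Pi$, where

$$R_q=\{0\le t-qy_3/M<a\phi(y/h)\}.$$

Both solids have $\mathcal K\le Cr+Cr^2aM/h\le Cr$. Put

$$f=\frac1{n_0}\sum_\Pi(\chi_{B^1_\Pi}-\chi_{B^0_\Pi})=\frac1{n_0}\sum_{s\in S}F(\cdot-s),\qquad F=\sum_{|q|\le M}\chi_{R_q}.$$

*Energy.* Let $\phi_b=(1-e^{-2\pi ib\phi})/(2\pi ib)$, which tends to $\phi$ in $C_c^\infty$ as $b\to0$. Then

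$$\hat F(\xi)=ah^2\sum_{|q|\le M}\widehat{\phi_{a\xi_1}}(h\xi_2,\,h\xi_3+qh\xi_1/M).$$

For $\xi\in\Omega_j$, this is a Riemann sum with step $h\xi_1/M=a\xi_1\le M^{-3/4}$. Its range contains $[-\frac18M^{1/8},\frac18M^{1/8}]$. Hence, uniformly as $M\to\infty$,

$$\hat F(\xi)=\frac{ahM}{\xi_1}\Big(\int\phi(u,0)e^{-2\pi ih\xi_2u}\,du+o(1)\Big).$$

The real part of the integral is bounded below, so $|\hat F|\ge cahM/\lambda$ on $\Omega_j$.

The function $|\sum_{s\in S}e^{-2\pi is\cdot\xi}|^2$ has periods $M^2$, $h^{-1}$, $M$ in the three variables, and mean $\#S$. Whole period cells fill at least half of $\Omega_j$. Therefore

$$\int_{\Omega_j}|\hat f|^2\ge cM^{-6}\Big(\frac{ahM}\lambda\Big)^2\frac{M^3}h\,\frac{\lambda^2}h=cM^{-11}. \tag{4.3}$$

*Coefficients.* Let $\Psi$ be transversal, let $s=(t_s,y_s)$, and let $P$ describe the plane through $s$ with parameter $q$. Since $\Psi$ is entire in $t$,

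$$\int_{s+R_q}\Psi=h^2\sum_{m\ge1}\frac{a^m}{m!}\int\phi(u)^m\,(\partial_t^{m-1}\Psi)\big(P(y_s+hu),y_s+hu\big)\,du.$$

The $C^{20}$ norms of $\phi^m$ and $(2\pi i\zeta_1)^{m-1}U$ are at most $C^m$, and $a\lambda\le1$. With $x_0=(P_0(y_0),y_0)$, Lemma 2.1 gives

$$\Big|\int_{s+R_q}\Psi\Big|\le \frac{Cah^2}{(1+\lambda h|q/M-\partial_{y_3}P_0|)^2\,(1+\lambda|t_s-P_0(y_s)|)^2\,(1+|s-x_0|/H)^{16}}.$$

We use the three decay factors in turn.

* The first has sum at most $CM/(\lambda h)$ over $q$.
* The second has bounded sum along each row of $S$ parallel to the $y_2$ axis, because $\lambda h|\partial_{y_2}P_0|\ge1$.
* The maxima of the third on these rows have bounded sum, because the rows are at least $M^{-2}\ge H$ apart.

It follows that

$$\lambda|\langle f,\Psi\rangle|\le CM^{-3}\lambda ah^2\frac M{\lambda h}=CM^{-11}. \tag{4.4}$$

*Conclusion.* Proposition 4.1, with (4.3) and (4.4), gives $e_{2N}(\tilde f)^2\ge cLM^{-11}-CNM^{-22}$. Choose the least large $M$ for which the second term is at most half of the first. Then $N\asymp M^{11}\log M$, and $e_{2N}(\tilde f)^2\ge cN^{-1}(\log N)^2$.

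By construction, $c_1\tilde f=f^1-f^0$ with $f^0,f^1\in\mathcal G(A)$. Since $e_{2N}(f^1-f^0)\le e_N(f^1)+e_N(f^0)$, this proves (3.1). □

### 4.3. A single solid: proof of (3.2)

The faces of one solid cannot cross, so we replace the pencils by a stack of parallel plates. Let $h=M^{-8}$, $a=M^{-10}$ and $t_i=ih/M$ for $0\le i<M$.

Start with the cylinders $\{t_i-h/(2M)<t<t_i,\ |y|<2r/M\}$. Extend each horizontally to a smooth convex plate of diameter at most $Cr/M$. Let $B^0$ be the union of the plates. For a convex body, Minkowski's formula for the integral of mean curvature bounds $\int|\mathrm{II}|\,d\sigma$ by a constant times the diameter. Hence $\mathcal K(B^0)\le Cr$.

Fix a nonzero smooth $\varrho\ge0$ supported in $(0,1)$. With $\nu_j=\frac3{16}4^j$, set

$$m(t)=L^{-1/2}\varrho(t/h)\sum_{j\in J}\cos(2\pi\nu_jt),\qquad S=(Mh\mathbb Z\times M^{-4}\mathbb Z)\cap[0,r/M)^2.$$

We have $|m|\le C\sqrt L$ and $|m'|\le C\sqrt L\,M^{1/4}/h$. Expanding the square of the cosine sum gives $\int m^2\le Ch$. Thus $\sum_i|m(t_i)|\le CM$. Also, $\#S$ lies between $r^2M/h$ and $4r^2M/h$.

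Obtain $B^1$ by replacing the top of the $i$-th plate with the graph
$$t=t_i+am(t_i)\sum_{s\in S}\phi((y-s)/h).$$
Since $a\sqrt L=o(h/M)$, this is a smooth solid, and $\mathcal K(B^1)\le Cr+CaM\,\#S\le Cr$. We can write

$$f=\chi_{B^1}-\chi_{B^0}=\sum_{s\in S}F(t,y-s),$$

where $F$ is one column of signed bumps.

We compare $F$ with $F_0=(aM/h)\,m(t)\phi(y/h)$. Suppose that $|\Theta|+hM^{-1/4}|\partial_t\Theta|\le CY$, where $Y>0$ varies by a bounded factor on $t$-intervals of length $2h/M$. For fixed $y$, both
$$\int_{t_i}^{t_i+am(t_i)\phi(y/h)}\Theta\,dt\qquad\text{and}\qquad\int_{t_i}^{t_i+h/M}F_0\Theta\,dt$$
differ from $am(t_i)\phi(y/h)\Theta(t_i,y)$ by at most $Ca\sqrt L\,M^{-3/4}Y(t_i,y)$. With $Q=[0,h]\times\{|y|\le h\}$, summation gives

$$\Big|\int(F-F_0)\Theta\Big|\le CM^{-1/2}\,\frac{aM}h\int_QY. \tag{4.5}$$

*Energy.* Consider the box in $\Omega_j$ given by $h|\xi_1-\nu_j|\le\frac15$, $\frac12\le h\xi_2\le\frac32$ and $0\le h\xi_3\le1$. On this box, $|\hat\phi(h\xi')|\ge c$ and
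$$|\hat m(\xi_1)|=\tfrac12hL^{-1/2}\,\big|\hat\varrho(h(\xi_1-\nu_j))+o(1)\big|\ge chL^{-1/2}.$$
By (4.5) with $Y=1$, we get $|\hat F|\ge caMh^2L^{-1/2}$ there. The $\xi'$-section of the box is a union of period cells of $\sum_se^{-2\pi is\cdot\xi'}$. Hence

$$\int_{\Omega_j}|\hat f|^2\ge c\,\#S\,h^{-3}a^2M^2h^4/L\ge cM^{-17}/L.$$

*Coefficients.* Let $\Psi$ be transversal of scale $j$, and let $Y$ be the weight in (2.2). Then

$$\sum_{s\in S}\int_{Q+(0,s)}Y\le\frac{Ch^2}\lambda\sum_{s\in S}\Big(1+\frac{|P_0(s)|}h\Big)^{-2}\Big(1+\frac{|s-y_0|}H\Big)^{-2}\le\frac{Ch^2}\lambda. \tag{4.6}$$

Indeed, along a row of $S$ the values $P_0(s)$ advance by at least $M/\lambda\ge h$, and the rows are $M^{-4}\ge H$ apart.

For $j'\in J$, one integration by parts gives
$$\Big|\int\varrho(t/h)\cos(2\pi\nu_{j'}t)\Psi\,dt\Big|\le C4^{-|j-j'|}\int_0^hY\,dt.$$
Here we integrate the cosine if $j'\ge j$, and $\Psi$ otherwise. Summing over $j'$ and using (4.5) and (4.6), we obtain
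$$\lambda|\langle f,\Psi\rangle|\le CaMh(L^{-1/2}+M^{-1/2})\le CM^{-17}L^{-1/2}.$$

Proposition 4.1 now gives $e_{2N}(\tilde f)^2\ge cM^{-17}-CNM^{-34}/L$. Choosing $M$ as before, we have $N\asymp M^{17}\log M$ and $e_{2N}(\tilde f)^2\ge cN^{-1}\log N$. Since $c_1\tilde f$ is a difference of two elements of $\mathcal F(A)$, (3.2) follows. □

### 4.4. Reduction to a surface integral

We turn to Theorem 3.3, and the notation of the examples is no longer in force. Fix $j$. By symmetry, it suffices to treat $d=1$.

Put $\Psi_\mu=\partial_t^{-1}\psi_\mu$ and $\widetilde\Psi_\mu=\lambda\partial_t^{-1}\Psi_\mu$. Both are molecules. If $n$ is the outer normal of a solid $B$, then

$$\int_Bg\psi_\mu=\int_{\partial B}g\Psi_\mu n_1\,d\sigma-\frac1\lambda\int_{\partial B}\partial_tg\,\widetilde\Psi_\mu n_1\,d\sigma+\frac1\lambda\int_B\partial_t^2g\,\widetilde\Psi_\mu.$$

By (2.4) and $|B|\le\sigma(\partial B)$, the last two terms have $\ell^1$ norm at most $C\|g\|_{C^2}\mathcal K(B)$.

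The steep part of the boundary obeys the same bound. To see this, take a smooth even $\vartheta$ that vanishes on $[0,\frac1{20}]$ and equals $1$ on $[\frac1{10},1]$. Let $e(n)=(1,0,0)-n_1n$, a tangent vector. On the spectrum of $\Psi_\mu$ we have $|\xi|\le3|\xi_1|$. So $|\xi\cdot e(n)|\ge\frac7{10}|\xi_1|$ when $|n_1|\le\frac1{10}$. For such $n$, define

$$\widehat\Theta_\mu(\xi,n)=\widehat\Psi_\mu(\xi)/(2\pi i\,\xi\cdot e(n)).$$

Then $\lambda\Theta_\mu$ and $\lambda\nabla_n\Theta_\mu$ are molecules, uniformly in $n$. With $b=gn_1(1-\vartheta(n_1))$, the tangent field $b\,\Theta_\mu(x,n(x))\,e(n(x))$ has surface divergence

$$b\Psi_\mu+O\big(\|g\|_{C^1}(1+|\mathrm{II}|)(|\Theta_\mu|+|\nabla_n\Theta_\mu|)\big).$$

This divergence has integral zero, so (2.4) gives $\sum_\mu|\int b\Psi_\mu\,d\sigma|\le C\|g\|_{C^1}\mathcal K(B)$.

For the remaining part, let $\mathbb X$ be the space of pairs $(y,P)$ with $y\in\mathbb R^2$ and $P$ affine. Regard a function $G$ on $\mathbb R^3$ as the function $G(P(y),y)$ on $\mathbb X$. On $\Sigma_i=\partial B_i\cap\{|n_1|>\frac1{30}\}$, let $P_x$ be the affine function whose graph is tangent at $x$. Define

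$$I(G)=\sum_i\int_{\Sigma_i}g_i\,\vartheta(n_1)\,G(y,P_x)\,n_1\,d\sigma.$$

We have shown that $\sum_\mu|\langle f,\psi_\mu\rangle-I(\Psi_\mu)|\le CK$. It remains to prove

$$\#\{\mu:|I(\Psi_\mu)|>\epsilon\}\le CK/\epsilon. \tag{4.7}$$

Let $\kappa$ be the sum of the images of the measures $\|g_i\|_{C^2}(1+|\mathrm{II}|)\,d\sigma|_{\Sigma_i}$ under $x\mapsto(y,P_x)$. It has bounded support and mass at most $K$. Every smooth $X:\mathbb X\to\mathbb R^2$ satisfies

$$|I(\operatorname{div}_yX)|\le C\int(|X|+|\mathcal DX|)\,d\kappa. \tag{4.8}$$

Here the divergence is taken with $P$ fixed, and $\mathcal DX$ is the gradient of $p\mapsto X(y,P+p\cdot(\cdot-y))$ at $p=0$.

To verify (4.8), write $\Sigma_i$ locally as $t=E(y)$. Then $n_1d\sigma=\pm dy$, $|D^2E|\le C|\mathrm{II}|$ and $\partial_{y_k}P_x=\partial_{y_k}\nabla E(y)\cdot(\cdot-y)$. Now integrate the total divergence of $g_i\vartheta(n_1)X(y,P_x)$, which has compact support in $\Sigma_i$.

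### 4.5. Decomposition into tiles

A *tile* $\tau$ consists of a dyadic number $h_\tau\in[\lambda^{-1},H]$, a point $y_\tau\in h_\tau\mathbb Z^2$, and an affine function $P_\tau$ with $\lambda P_\tau(y_\tau)\in\mathbb Z$ and $\lambda h_\tau\nabla P_\tau\in\mathbb Z^2$. Write $\|\cdot\|_\tau=\|\cdot\|_{y_\tau,h_\tau}$, and put

$$D_\tau=\{|y-y_\tau|\le4h_\tau\},\qquad E_\tau=\{\|P-P_\tau\|_\tau\le3\},\qquad\tau^*=D_\tau\times E_\tau.$$

The sets $\tau^*$ with a given $h_\tau$ have bounded overlap. Define the *weight*, *density* and *spread* of $\tau$ by

$$w_\tau=\frac1{\lambda h_\tau^2},\qquad d_\tau=\frac{\kappa(\tau^*)}{w_\tau},\qquad a_\tau=\inf_{\bar y\in\mathbb R^2}\int_{\tau^*}\frac{|y-\bar y|}{h_\tau}\,d\kappa.$$

Normalize Lebesgue measure $dP$ on affine functions so that $|E_\tau|=w_\tau$ for all $\tau$. Only finitely many tiles have $d_\tau>0$, and the others play no role. Put

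$$\beta_{\tau\mu}=\big(1+\|P_\tau-P_\mu\|_\tau+|y_\tau-y_\mu|/H\big)^{-20}.$$

By (2.3),

$$\sum_\mu\beta_{\tau\mu}^{1/2}\le Cw_\tau. \tag{4.9}$$

Let $G=\sum_{\mu\in\Lambda}\pm\Psi_\mu$ with $\Lambda$ finite. Define the *size* of $\tau$ by

$$\gamma_\tau=w_\tau^{-1}\sup\Big|\int\varphi(u)\,\big((\lambda^{-1}\partial_t)^\iota G\big)\big(P(y_\tau+h_\tau u),y_\tau+h_\tau u\big)\,du\Big|.$$

The supremum is over $\iota\in\{0,1\}$, $P\in E_\tau$, and real $\varphi$ supported in $\{|u|\le3\}$ with $\|\varphi\|_{C^{20}}\le1$. By Lemma 2.1 and (4.9),

$$\gamma_\tau\le Cw_\tau^{-1}\sum_{\mu\in\Lambda}\beta_{\tau\mu}\le C_0. \tag{4.10}$$

**Lemma 4.2.** *We have $|I(G)|\le CK+C\sum_\tau a_\tau\gamma_\tau$.*

*Proof.* Take a smooth $\eta$ with integral $1$, supported in the unit disc. Put $\eta_1(u)=\int_1^2s\,\eta(su)\,ds$, so that $\operatorname{div}(u\eta_1)=4\eta(2\cdot)-\eta$. For dyadic $h\le H$, set

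$$G_h(y,P)=\int\eta(u)\,G(P(y-hu),y-hu)\,du,$$
$$X_h(y,P)=h\int u\,\eta_1(u)\,G(P(y-hu),y-hu)\,du.$$

Then $\operatorname{div}_yX_h=G_{h/2}-G_h$, and $G=G_H+\sum_{h\le H}\operatorname{div}_yX_h$ locally uniformly.

Lemma 2.1 and (2.3) give $|G_H|\le C$. By (2.4), $|X_h|\le C\lambda h$ and $|\mathcal DX_h|\le C(\lambda h)^2$. In view of (4.8), the term $G_H$ and the terms with $h<\lambda^{-1}$ contribute $O(K)$.

For a tile with $h_\tau=h$, use the coordinates
$$u=(y-y_\tau)/h,\qquad p=\big(\lambda(P-P_\tau)(y_\tau),\ \lambda h\nabla(P-P_\tau)\big).$$
Choose $\theta\in C_c^\infty((-1,1)^5)$ whose integer translates sum to $1$, and put $X_\tau=\theta(u,p)X_h$. Then $X_h=\sum_{h_\tau=h}X_\tau$. A derivative of $X_h$ in $u$ can be placed on its convolution kernel. A derivative in $p$ produces $\lambda^{-1}\partial_tG$ and a polynomial factor of degree at most one. Hence

$$|\partial_u^\alpha\partial_p^{\alpha'}X_\tau|\le Chw_\tau\gamma_\tau,\qquad|\alpha|,|\alpha'|\le1. \tag{4.11}$$

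Let $\bar y=y_\tau+h\bar u$ be arbitrary. We make the field vanish at $\bar u$ without changing its divergence. If $|\bar u|>2$, it already vanishes there, and we put $X'=X_\tau$. Otherwise, put

$$X'=X_\tau-\nabla_u^\perp(\theta_0\,l_p).$$

Here $l_p$ is the linear function of $u$ with $\nabla^\perp l_p=X_\tau(\bar u,p)$. The fixed cutoff $\theta_0$ equals $1$ for $|u|\le3$ and is supported in $|u|<4$.

In both cases, $X'$ is supported in $\tau^*$, satisfies (4.11), and vanishes at $u=\bar u$ for every $p$. Thus $|X'|+|\nabla_pX'|\le Chw_\tau\gamma_\tau|u-\bar u|$. Moreover $|\mathcal DX'|\le C\lambda h|\nabla_pX'|$, $\lambda h\ge1$ and $\lambda h^2w_\tau=1$. So (4.8) gives

$$|I(\operatorname{div}_yX_\tau)|\le C\gamma_\tau\int_{\tau^*}\frac{|y-\bar y|}h\,d\kappa.$$

Take the infimum over $\bar y$ and sum over $\tau$. □

### 4.6. Estimates for families of tiles

Write $T\prec\tau$ if $h_T\le h_\tau$ and $T^*\cap\tau^*\ne\emptyset$. In that case

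$$|y_T-y_\tau|\le8h_\tau,\qquad\|\cdot\|_T\le9\|\cdot\|_\tau,\qquad\|P-P_T\|_T\le57\ \text{ for }P\in E_\tau. \tag{4.12}$$

In particular, $\beta_{\tau\mu}\le C\beta_{T\mu}$.

Every finite family of tiles has a subfamily of *tops*: their sets $T^*$ are disjoint, and each $\tau$ in the family has a top $T\prec\tau$. To find one, repeatedly select a remaining tile $T$ with least $h_T$ and discard every $\tau$ with $T\prec\tau$.

**Lemma 4.3.** *If the sets $T^*$, $T\in\mathbf T$, are disjoint and each $\gamma_T>\gamma>0$, then $\sum_{T\in\mathbf T}w_T\le C\gamma^{-2}\#\Lambda$.*

*Proof.* Choose a real function $k$ with $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\hat k(s)=1$ for $\frac1{32}\le|s|\le\frac12$. For each $T$, choose $\varphi,\iota,P$ whose integral in the definition of $\gamma_T$ exceeds $\gamma w_T$ in modulus. That integral equals $\lambda\langle G,\phi_T\rangle$, where

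$$\phi_T(t,y)=h_T^{-2}\,\varphi\big((y-y_T)/h_T\big)\,k^{(\iota)}\big(\lambda(P(y)-t)\big).$$

Let $h_T\le h_{T'}$. Integrating first in $t$, and then arguing as in Lemma 2.1, gives

$$|\langle\phi_T,\phi_{T'}\rangle|\le Cw_{T'}(1+\|P_T-P_{T'}\|_T)^{-20}.$$

If this inner product is nonzero, then $D_T\cap D_{T'}$ contains a disc of radius $h_T$, and $\|P-P_{T'}\|_T\le C$ on $E_{T'}$. Therefore

$$|\langle\phi_T,\phi_{T'}\rangle|\le Ch_T^{-2}\iint_{(T')^*}\chi_{D_T}(y)\,(1+\|P-P_T\|_T)^{-20}\,dy\,dP.$$

By disjointness, the sum over $T'$ with $h_{T'}\ge h_T$ is at most $Cw_T$. Hence $\|\sum\pm\phi_T\|_2^2\le C\sum w_T$ for all signs.

The frame bound and $|\xi_1|\ge\lambda/32$ give $\lambda\|G\|_2\le C(\#\Lambda)^{1/2}$. With suitable signs, the Cauchy–Schwarz inequality yields $\gamma\sum w_T\le C(\#\Lambda)^{1/2}(\sum w_T)^{1/2}$. □

**Lemma 4.4.** *Let $D(z,\rho)$ denote the closed disc with centre $z$ and radius $\rho$. For finite $S\subset\mathbb R^2$, with $\operatorname{diam}\emptyset=0$,*

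$$\sum_{h\text{ dyadic}}\ \sum_{z\in h\mathbb Z^2}h^{-1}\operatorname{diam}\big(S\cap D(z,17h)\big)\le C\,\#S.$$

*Proof.* Put $\alpha(s)=\min\{1,(18-|s-z|/h)_+\}$. The diameter is at most
$$\Delta_{z,h}(S)=\max_{s,s'\in S}\alpha(s)\alpha(s')|s-s'|,$$
which vanishes if $\#S=1$.

Otherwise, let $s_0,s_1$ be a closest pair in $S$, at distance $\rho$. Deleting $s_0$ can change $\Delta_{z,h}$ only if $s_0$ and another point lie in $D(z,18h)$. This forces $h\ge\rho/36$ and leaves boundedly many $z$ for each $h$. Replacing $s_0$ by $s_1$ in a maximizing pair shows that the change is at most $37\rho$. So $\sum h^{-1}\Delta_{z,h}$ drops by at most a constant, and induction finishes the proof. □

**Lemma 4.5.** *Let $\mathbf F$ and $\mathbf T$ be finite families of tiles. Suppose that each $\tau\in\mathbf F$ has $d_\tau\le\delta$ and admits some $T(\tau)\in\mathbf T$ with $T(\tau)\prec\tau$. Then*

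$$\sum_{\tau\in\mathbf F}a_\tau\le CK+C\delta\sum_{T\in\mathbf T}w_T.$$

*Proof.* Define

$$\rho(y,P)=\min\{|y-y_T|+h_T:\ T\in\mathbf T,\ \|P-P_T\|_T\le57\},$$
$$S(P)=\{y_T:\ T\in\mathbf T,\ \|P-P_T\|_T\le200\}.$$

Fix $\tau\in\mathbf F$, write $h=h_\tau$, and let $(y,P)\in\tau^*$. By (4.12), $\rho(y,P)\le13h$. A minimizing tile $T'$ therefore satisfies $|y_{T'}-y_\tau|+h_{T'}\le17h$, so $\|\cdot\|_{T'}\le17\|\cdot\|_\tau$.

For every $P'\in E_\tau$, it follows that $\|P'-P_{T'}\|_{T'}\le102+57$. Thus both $y_{T'}$ and $y_{T(\tau)}$ belong to $S(P')\cap D(y_\tau,17h)$, and

$$|y-y_{T(\tau)}|\le\rho(y,P)+\operatorname{diam}\big(S(P')\cap D(y_\tau,17h)\big).$$

Integrate over $\tau^*$ and average over $P'\in E_\tau$. Since $\kappa(\tau^*)\le\delta|E_\tau|$,

$$a_\tau\le\int_{\tau^*}\frac\rho h\,d\kappa+\delta\int_{E_\tau}\frac{\operatorname{diam}(S(P')\cap D(y_\tau,17h))}h\,dP'.$$

Now sum over $\tau$. In the first term, each point occurs boundedly often for each $h$, and only for $h\ge\rho/13$. The sum is geometric and contributes at most $CK$.

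In the second term, the sets $E_\tau$ with given $h_\tau$ and $y_\tau$ have bounded overlap. By Lemma 4.4, the total is at most $C\delta\int\#S(P')\,dP'\le C\delta\sum_Tw_T$. □

### 4.7. Proof of Theorem 3.3

For $m\in\mathbb Z$, let $\mathbf F_m=\{\tau:2^m\epsilon<d_\tau\le2^{m+1}\epsilon\}$, and let $\mathbf T_m$ be its tops. Disjointness gives $\sum_{\mathbf T_m}w_T\le2^{-m}K/\epsilon$. By Lemma 4.5,

$$\sum_{\tau\in\mathbf F_m}a_\tau\le CK\qquad\text{for every }m. \tag{4.13}$$

Call $\mu$ *exceptional* if $\beta_{T\mu}>2^{-m}$ for some $m\ge0$ and $T\in\mathbf T_m$. By (4.9), the number of exceptional indices is at most
$$C\sum_{m\ge0}2^{m/2}\,2^{-m}K/\epsilon\le CK/\epsilon.$$

Let $\Lambda$ be any finite set of nonexceptional indices with $|I(\Psi_\mu)|>\epsilon$. Choose the signs in $G$ so that $I(G)\ge\epsilon\,\#\Lambda$. We estimate the sum in Lemma 4.2.

*Case 1: $d_\tau>\epsilon$.* Then $\tau\in\mathbf F_m$ with $m\ge0$, and $\beta_{\tau\mu}\le C2^{-m}$ for $\mu\in\Lambda$. By (4.9) and (4.10), $\gamma_\tau\le C2^{-m/2}$. By (4.13), these tiles contribute at most $CK$.

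*Case 2: $d_\tau\le\epsilon$.* Fix an integer $q\ge1$. For $i\ge0$, consider the tiles with $C_02^{-i-1}<\gamma_\tau\le C_02^{-i}$.

Those with $d_\tau>2^{-2i-q}\epsilon$ lie in $2i+q$ of the families $\mathbf F_m$. Their spreads sum to at most $C(2i+q)K$.

For the others, select tops. By Lemma 4.3, the tops have total weight at most $C4^i\#\Lambda$. By Lemma 4.5, the spreads sum to at most $CK+C2^{-q}\epsilon\,\#\Lambda$.

Multiply these bounds by $C_02^{-i}$ and sum over $i$. With Case 1, we obtain

$$\epsilon\,\#\Lambda\le CqK+C2^{-q}\epsilon\,\#\Lambda.$$

For a large fixed $q$, the last term is absorbed, and $\#\Lambda\le CK/\epsilon$. This proves (4.7) and the theorem. □

## 5. Discussion and extensions

**5.1. The exponent of integrability.** The integral of $|\mathrm{II}|$ cannot be replaced by that of $|\mathrm{II}|^q$ with $0<q<1$. Take about $cs^{-2}$ separated cubes of side $s$, with $c$ small. Rounding their edges at radius $\rho$ gives $\int|\mathrm{II}|^q\,d\sigma\le Cs^{-1}\rho^{1-q}$, which tends to zero with $\rho$.

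The subunions form an orthogonal hypercube of side $\Delta\asymp s^{3/2}$ and dimension comparable to $\Delta^{-4/3}$. Donoho's theorem [4], recalled in [8, Sec. 5.1], applies to any class containing such hypercubes as $\Delta\to0$. It excludes expansions with polynomial depth search whose coefficients are uniformly bounded in weak $\ell^p$ for some $p<4/3$. Below the exponent $1$, the loss is therefore a power of $N$.

**5.2. Edges and corners.** The bound of Theorem 3.3 passes to $L^2$ limits with bounded $K$. A convex body is a limit of smooth convex bodies with bounded $\mathcal K$. A fixed $C^2$ diffeomorphism of $\mathbb R^3$ changes $\mathcal K$ by a bounded factor on bounded regions. Hence (1.1) holds when $B\subset[0,1]^3$ is a finite nonoverlapping union of such diffeomorphic images of convex bodies. For curved polyhedra of this kind, this gives the piecewise smooth extension anticipated in [8, Sec. 5.2]. Its counterpart for compactly supported shearlets is in [9].

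**5.3. Remaining questions.** On $\mathcal F(A)$ we have shown that a logarithm is necessary, but we have only placed its power between $1$ and $2$. Our lower bounds also concern the shearlet frame alone, and leave open whether another frame does better on $\mathcal F(A)$ or $\mathcal G(A)$.
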